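# Quadratic growth and the $L^1$-proximal gradient method: a regularity threshold in bang-bang control

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semilinear elliptic bang-bang problems in dimension $d\le3$, Wachsmuth and Walter showed that quadratic growth yields the Polyak–Łojasiewicz–Kurdyka inequality and linear convergence of the $L^1$-proximal gradient method. They assume that the adjoint state satisfies a measure condition and has no degenerate zero. We investigate how far these hypotheses can be relaxed. For $d\in\{2,3\}$, we construct problems with desired state in $W^{2d-4,\infty}$ for which the measure condition and global quadratic growth hold and the solution is the only stationary point. Nevertheless, the method, started at the upper bound, converges more slowly than a prescribed null sequence. Conversely, both hypotheses can be deleted if the desired state is locally of class $C^{2d-4,\alpha}$ and, for $d=3$, the nonlinearity is $C^3$. For $d=1$, they can always be deleted.

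*Keywords:* bang-bang control, proximal gradient method, quadratic growth, Polyak–Łojasiewicz–Kurdyka property, strong metric subregularity.

*2020 Mathematics Subject Classification:* 49K30, 49K40, 49J53, 65K10.

## 1. Introduction

We study the optimal control problem
$$
\min_{u\in U_{\rm ad}} f(u):=\tfrac12\|y_u-y_d\|_{L^2(\Omega)}^2,\qquad U_{\rm ad}:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\},\tag{$\mathcal P$}
$$
where $\Omega\subset\mathbb R^d$, $d\le3$, and the state $y_u$ solves
$$-\Delta y+a(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .$$
For its solution, [Wachsmuth and Walter 2025], cited as [WW] below, propose the iteration
$$
u_{k+1}\in\operatorname*{arg\,min}_{v\in U_{\rm ad}}\Big[\langle\nabla f(u_k),v-u_k\rangle+\frac{L_k}2\|v-u_k\|_{L^1(\Omega)}^2\Big].\tag{1.1}
$$
It converges linearly if a strong accumulation point $\bar u$ has the Polyak–Łojasiewicz–Kurdyka property (PŁK). Second-order optimality conditions, however, only provide quadratic growth (QG). This gap is closed in [WW, Theorem 7.2]. There, QG, PŁK and strong metric subregularity (SMS) are shown to be equivalent at a strict local minimizer, provided that $\bar p=\nabla f(\bar u)$ is $C^1$ and
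$$\lambda^d(\{|\bar p|\le\varepsilon\})\le C\varepsilon\quad\forall\varepsilon>0,\tag{1.2}$$
$$\nabla\bar p\ne0\quad\text{on }\{x\in\Omega\mid\bar p(x)=0\}.\tag{1.3}$$
Both hypotheses concern the unknown solution, and one would like to do without them. Whether this is possible depends on the smoothness of $y_d$. Our contributions are the following.

(i) *Condition (1.3) cannot be dropped, even at a single point.* For $d\in\{2,3\}$, $a(y)=y^3$ and any null sequence $(r_k)_k$, we construct a problem with $y_d\in W^{2d-4,\infty}(\Omega)$ whose only stationary point $\bar u$ satisfies (1.2) and global QG. The iterates starting from $u_b$ converge to $\bar u$, but $\|u_k-\bar u\|_{L^1}\ge r_k$ for all large $k$, see Theorem 3.1.

(ii) *With slightly smoother data, neither (1.2) nor (1.3) is needed.* In this case QG alone implies SMS, PŁK and linear convergence of every run accumulating at $\bar u$, see Theorem 5.2. The two results compare as follows, where $\alpha\in(0,1)$ is arbitrary.

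| | QG implies PŁK if | counterexample with |
|---|---|---|
| $d=1$ | $y_d\in L^2$ | none |
| $d=2$ | $y_d\in C^{0,\alpha}_{\rm loc}$ | $y_d\in L^\infty$ |
| $d=3$ | $y_d\in C^{2,\alpha}_{\rm loc}$, $a\in C^3$ | $y_d\in C^{1,1}$ |

Thus, for $d\in\{2,3\}$, the critical order of smoothness is $2d-4$. We do not decide the borderline class $C^{2d-4}$.

(iii) *The main tool for (ii) is a convergence theorem for the measures $\varepsilon^{-1}\lambda^d|_{\{0<p<\varepsilon\}}$*, see Theorem 4.1. It allows for degenerate, non-isolated zeros of a function $p$ of finite smoothness.

### 1.1. Related work

Second-order conditions for bang-bang control of PDEs go back to [Casas 2012]. Growth in $L^1$ under (1.2) is due to [Casas, Wachsmuth and Wachsmuth 2017]. No-gap conditions, which also use (1.3), are given in [Christof and Wachsmuth 2018; Wachsmuth and Wachsmuth 2022]. Without (1.3), subregularity is obtained in [Domínguez Corella, Jork and Veliov 2022] from coercivity of $f'(\bar u)h+f''(\bar u)h^2$ on $U_{\rm ad}-\bar u$. This asks for more than QG, which corresponds to a factor $\frac12$ in the second term.

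At an abstract level, QG implies subregularity for convex functions [Aragón Artacho and Geoffroy 2014] and for semi-algebraic functions on $\mathbb R^n$ [Drusvyatskiy and Ioffe 2015]. Neither result covers nonconvex instances of $(\mathcal P)$.

The closest counterexample is [WW, Example 6.4], a function on $\mathbb R$ whose curvature oscillates across dyadic scales. We borrow this idea. Our task is to realize it in $(\mathcal P)$ with the highest possible order of smoothness and without creating further stationary points.

Volumes of level strips are classical for analytic functions, see [Arnold, Gusein-Zade and Varchenko 1988]. To handle finite smoothness, we use the local rescaling of [Fefferman and Phong 1978], one-dimensional sublevel set estimates, and the pointwise regularity theory of [Calderón and Zygmund 1961].

### 1.2. Outline

Section 2 fixes the setting. The counterexample is constructed in Section 3. Section 4 treats level strips, and Section 5 applies the result to $(\mathcal P)$.

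## 2. Notation & standing assumptions

We work in the setting of [WW, Section 7].

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded Lipschitz domain, $a\in C^2(\mathbb R)$ is nondecreasing, $y_d\in L^2(\Omega)$, and $u_a<u_b$ are constants.

We put $w:=u_b-u_a$ and write $\|\cdot\|$ for the norm of $L^1(\Omega)\subset\mathcal M(\Omega)=C_0(\Omega)^*$. Lebesgue and Hausdorff measures are denoted by $\lambda^d$ and $\mathcal H^{d-1}$, and $B_r\subset\mathbb R^d$ is the ball of radius $r$ about the origin. With the Dirichlet operator $A_u:=-\Delta+a'(y_u)$, we have
$$
\nabla f(u)=A_u^{-1}(y_u-y_d),\qquad f''(u)h=A_u^{-1}\big[(1-a''(y_u)\nabla f(u))A_u^{-1}h\big].\tag{2.1}
$$

On $U_{\rm ad}$, weak* convergence coincides with weak convergence in $L^2(\Omega)$. Both $f$ and $\nabla f\colon U_{\rm ad}\to C_0(\Omega)$ are sequentially continuous for it. If the limit $\bar u$ is bang-bang, the convergence is strong in $L^1(\Omega)$, because $\|\cdot-\bar u\|$ is then affine on $U_{\rm ad}$.

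By [WW, Lemmas 7.4 and 7.5], $\nabla f$ is Lipschitz from $(U_{\rm ad},\|\cdot\|)$ to $C_0(\Omega)$. Moreover, if $\bar u,\ \bar u+t_nh_n\in U_{\rm ad}$, $t_n\searrow0$ and $h_n\overset*\rightharpoonup h$, then
$$
t_n^{-1}\big(\nabla f(\bar u+t_nh_n)-\nabla f(\bar u)\big)\to f''(\bar u)h\quad\text{in }C_0(\Omega).\tag{2.2}
$$
Integration along segments gives
$$
t_n^{-2}\big(f(\bar u+t_nh_n)-f(\bar u)\big)=t_n^{-1}\langle\nabla f(\bar u),h_n\rangle+\tfrac12\langle f''(\bar u)h,h_n\rangle+o(1).\tag{2.3}
$$

Let $N(u)$ be the set of $\xi\in C_0(\Omega)$ with $\langle\xi,v-u\rangle\le0$ for all $v\in U_{\rm ad}$. We call $u$ *stationary* if $-\nabla f(u)\in N(u)$, and we set
$$\operatorname{res}(u):=\inf_{\xi\in N(u)}\|\nabla f(u)+\xi\|_\infty .$$

**Definition 2.2.** A point $\bar u\in U_{\rm ad}$ satisfies QG, PŁK or SMS if, for some $c>0$, the respective inequality holds for all $u\in U_{\rm ad}$ in an $L^1$-neighborhood of $\bar u$:
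$$c\|u-\bar u\|^2\le f(u)-f(\bar u),\tag{QG}$$
$$c\,(f(u)-f(\bar u))\le\operatorname{res}(u)^2,\tag{PŁK}$$
$$c\|u-\bar u\|\le\operatorname{res}(u).\tag{SMS}$$

Since $f$ is continuous, this is [WW, Definition 6.1] with $X=C_0(\Omega)$.

A *run* is a sequence generated by [WW, Algorithm 3.6]. That is, $u_0\in U_{\rm ad}$, (1.1) holds with $0<L_a\le L_k\le L_b$, and $f(u_{k+1})-f(u_k)$ does not exceed the minimal value in (1.1). We use the following results, none of which requires (1.2) or (1.3).

**Proposition 2.3** ([WW, Lemmas 4.2, 6.8, 6.9, 7.6, 7.7 and Theorem 5.5]).

(i) Weak* accumulation points of runs are stationary.

(ii) SMS implies PŁK. At a strict local minimizer, PŁK implies QG.

(iii) If a subsequence of a run converges in $L^1(\Omega)$ to a point $\bar u$ satisfying PŁK, then $\|u_k-\bar u\|\le Cq^k$ for some $C>0$ and $q<1$.

## 3. Arbitrarily slow convergence under quadratic growth

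In this section, $d\in\{2,3\}$, $\Omega=B_1$, $a(y)=y^3$, $u_a=1$ and $\bar u\equiv1$.

**Theorem 3.1.** *There is $u_b>1$ such that, for every null sequence $(r_k)_k$, some $y_d\in W^{2d-4,\infty}(\Omega)$ has the following properties.*

(i) *The adjoint $\bar p\in W^{2d-2,\infty}(\Omega)$ satisfies (1.2), and the origin is its only zero in $\Omega$.*

(ii) *The inequality (QG) holds on all of $U_{\rm ad}$, and $\bar u$ is the only stationary point.*

(iii) *Every run converges to $\bar u$ in $L^1(\Omega)$.*

(iv) *Every run with $u_0\equiv u_b$ satisfies $\|u_k-\bar u\|\ge r_k$ for all large $k$.*

*In particular, for $r_k=1/(k+1)$, neither PŁK nor SMS holds at $\bar u$.*

The mechanism is as follows. Raising the control on a set of volume $m$ near the origin lowers the adjoint there by a multiple of $m$. We design $\bar p$ such that, at infinitely many scales, such a control is very nearly stationary. Stationarity depends on the distribution function of $\bar p$, whereas growth depends only on its integral. This leaves room to preserve QG.

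### 3.1. A family of profiles

Write $x=(x_1,x')$. Fix a nonzero $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le\frac12$. For $\Lambda>2$ and $\tau\in[0,1]^{\mathbb Z}$, let
$$
G_\tau(s):=s\Big(1-\sum_{n\in\mathbb Z}\tau_n\chi(\Lambda^ns)\Big),\qquad P_\tau(x):=c_d\big(x_1^2+G_\tau(|x'|^{2d-2})\big).
$$
By scaling, we can choose $c_d$ such that $\lambda^d(\{P_0<\varepsilon\})=\varepsilon$ for all $\varepsilon>0$. Clearly $P_0/2\le P_\tau\le P_0$.

The derivatives of order $j$ of $x'\mapsto G_\tau(|x'|^{2d-2})$ are $O(|x'|^{2d-2-j})$, uniformly in $\tau$. Hence the $P_\tau$ are bounded in $W^{2d-2,\infty}(\Omega)$. By dominated convergence, $\tau\mapsto P_\tau\in H^2(\Omega)$ is continuous for the product topology.

**Lemma 3.2.** *There are $\Lambda>2$, $\eta\in(0,1)$ and $\vartheta,c_1,m_0>0$ such that the following holds for all $\tau$. Here $m_n:=m_0\Lambda^{-n}$, $I_n:=[m_n,m_{n-1}]$, and $v\colon\mathbb R^d\to[0,1]$ is any function with finite integral $m$.*

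(i) *$(1-\eta)\vartheta\int P_\tau v\ge(1+\eta+c_1)m^2/2$.*

(ii) *If $\tau_n=0$ and $m\in I_n$, then $(1-\eta)\vartheta\operatorname{ess\,sup}_{\{v>0\}}P_\tau\ge(1+\eta+c_1)m$.*

(iii) *If $\tau_n=1$, there is a set $E$ with $\lambda^d(E)\in I_n$ and $\vartheta P_\tau\le(1-\eta-c_1)\lambda^d(E)$ on $E$.*

*Proof.* Put
$$
\Phi_\tau(\varepsilon):=\lambda^d(\{P_\tau<\varepsilon\})=2\int_{\mathbb R^{d-1}}\big(\varepsilon/c_d-G_\tau(|x'|^{2d-2})\big)_+^{1/2}\,dx'.
$$
For the sequence $\tau$ whose only nonzero entry is $\tau_0=1$, write $\Phi_\tau(\varepsilon)=\varepsilon(1+b(\varepsilon))$. The function $b$ is independent of $\Lambda$, continuous, nonnegative and not identically zero. It vanishes near $0$ and satisfies $b(\varepsilon)\le C/\varepsilon$.

The same is true of the average $\hat b(\varepsilon):=2\varepsilon^{-2}\int_0^\varepsilon sb(s)\,ds$. Both functions attain their maxima. Since $b$ vanishes near $0$,
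$$0<\max\hat b<\max b=b(s_*)\qquad\text{for some }s_*>0.$$
Set $b_1:=1+\max\hat b+\eta$ and $b_2:=1+\max b$. For small $\eta$, we can select $\vartheta,c_1>0$ with
$$
(1-\eta)\vartheta/b_1\ge1+\eta+c_1,\qquad\vartheta/b_2\le1-\eta-c_1.\tag{3.1}
$$

The bumps $\chi(\Lambda^n\cdot)$ have disjoint supports. Scaling and monotonicity in $\tau$ therefore give
$$
1+\sum_{\tau_n=1}b(\Lambda^n\varepsilon)\le\frac{\Phi_\tau(\varepsilon)}\varepsilon\le1+\sum_{\tau_n>0}b(\Lambda^n\varepsilon).\tag{3.2}
$$
Let $W_n:=[\Lambda^{-n-1/2},\Lambda^{-n+1/2}]$ and $I_n:=b_1W_n$. We take $\Lambda$ so large that $s_*\in W_0$, $[b_2s_*,(b_2+\eta)s_*]\subset I_0$, and
$$\sum_{j\ne n}(b+\hat b)(\Lambda^j\varepsilon)\le\eta\qquad\forall\varepsilon\in W_n .$$

Integrating (3.2) yields $\int(\varepsilon-P_\tau)_+=\int_0^\varepsilon\Phi_\tau\le b_1\varepsilon^2/2$. Thus $\int P_\tau v\ge\varepsilon m-b_1\varepsilon^2/2$. The choice $\varepsilon=m/b_1$ and (3.1) prove (i).

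In the situation of (ii), the same $\varepsilon$ lies in $W_n$, so that $\Phi_\tau(\varepsilon)\le(1+\eta)\varepsilon<m$. Hence the essential supremum is at least $m/b_1$, and (3.1) applies.

For (iii), take $\varepsilon=s_*\Lambda^{-n}$ and $E=\{P_\tau<\varepsilon\}$. Then $b_2\varepsilon\le\lambda^d(E)\le(b_2+\eta)\varepsilon$, and we use (3.1) again. ∎

### 3.2. Verification of monotonicity properties of $f$

The state $\bar y:=y_{\bar u}\in C^\infty(\bar\Omega)$ is positive in $\Omega$. Let $\omega(x):=1-|x|^2$. For constants $\kappa,K_0>0$, we define
$$
p_\tau:=\kappa|x|^6\omega+wK_0\vartheta\,\omega P_\tau,\qquad y_d:=\bar y+\Delta p_\tau-3\bar y^2p_\tau\in W^{2d-4,\infty}(\Omega),\tag{3.3}
$$
and denote the resulting objective by $f_\tau$. By (2.1), $\nabla f_\tau(\bar u)=p_\tau$. Moreover, $\tau\mapsto\nabla f_\tau(u)\in C_0(\Omega)$ is continuous, uniformly in $u\in U_{\rm ad}$, because $\tau\mapsto y_d\in L^2(\Omega)$ is continuous.

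**Lemma 3.3.** *There are $\kappa,K_0,w,c_2,L_*>0$ and a ball $B=B_r$ on which $\omega\ge1-\eta$, such that the following holds for all $\tau$ and $u,u'\in U_{\rm ad}$.*

(i) *On $B$, we have $|\nabla f_\tau(u)-\nabla f_\tau(u')|\le L_*\|u-u'\|$. If $u\le u'$, then $\nabla f_\tau(u')\le\nabla f_\tau(u)$ on $B$.*

(ii) *If $u=\bar u$ outside $B$, then $\big|\nabla f_\tau(u)-p_\tau+K_0\|u-\bar u\|\big|\le\eta K_0\|u-\bar u\|$ on $B$.*

(iii) *On $\Omega\setminus B$, we have $\nabla f_\tau(u)\ge c_2\omega$.*

*Proof.* Let $X$ be the space of $F\in L^2(\Omega)$ that are bounded outside $B_{1/2}$, with its natural norm. Let $Z$ be the space of continuous $z$ with finite norm $\|z/\omega\|_\infty$.

The operators $A_u^{-1}\colon X\to Z$ are uniformly bounded. Indeed, $|A_u^{-1}F|\le(-\Delta)^{-1}|F|\le C\|F\|_{L^2}$, and on $\Omega\setminus B_{1/2}$ we compare with a multiple of $\omega$, using $-\Delta\omega=2d$.

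The comparison principle also gives $0\le y_u-\bar y\le w$. By the resolvent identity, $\|A_u^{-1}-A_{\bar u}^{-1}\|_{X\to Z}=O(w)$. Consequently, for fixed $\kappa,K_0$ and uniformly in $u$ and $\tau$,
$$\|\nabla f_\tau(u)-\kappa|x|^6\omega\|_Z=O(w).\tag{3.4}$$

Let $g_x$ and $g_{u,x}$ be the Green's functions of $-\Delta$ and $A_u$ with pole $x$. Then $g_{u,x}=g_x-A_u^{-1}(3y_u^2g_x)$, and $x\mapsto g_x\in X$ is continuous near $0$. By (2.1) and symmetry,
$$
(f_\tau''(u)h)(x)=\int_\Omega K_{u,x}h,\qquad K_{u,x}:=A_u^{-1}\big[(1-6y_u\nabla f_\tau(u))g_{u,x}\big].
$$
As $w\to0$ and $x\to0$, the functions $K_{u,x}$ thus converge in $Z$, uniformly in $u$ and $\tau$, to
$$
K:=A_{\bar u}^{-1}g_{\bar u,0}-6\kappa A_{\bar u}^{-1}\big[\bar y\,|\cdot|^6\omega\,g_{\bar u,0}\big].
$$
The bracket is bounded, nonnegative and nonzero. By the strong maximum principle and Hopf's lemma, its image under $A_{\bar u}^{-1}$ dominates a positive multiple of $\omega$. We fix $\kappa$ such that $K\le-\omega$, and set $K_0:=-K(0)$.

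For $r$ and $w$ small and $x\in B$, the kernels $K_{u,x}$ are uniformly bounded and nonpositive on $\Omega$, and $|K_{u,x}+K_0|\le\eta K_0$ on $B$. Integration along segments in $U_{\rm ad}$ gives (i) and (ii). After decreasing $w$ once more, (iii) follows from (3.4). ∎

### 3.3. Proof of Theorem 3.1

We fix the constants from Lemmas 3.2 and 3.3 and put $u_b=1+w$. Controls are written as $u=\bar u+wv$ with $0\le v\le1$.

*Step 1: Properties shared by all $\tau$.* We have $p_\tau(0)=0$ and $p_\tau\ge c\,\omega P_0$. This gives assertion (i).

If $v$ vanishes outside $B$ and $m=\int v$, Lemma 3.3(ii) yields
$$
\nabla f_\tau(\bar u+wv)\ge wK_0\big[(1-\eta)\vartheta P_\tau-(1+\eta)m\big]\quad\text{on }B,\tag{3.5}
$$
$$
\nabla f_\tau(\bar u+wv)\le\kappa|x|^6+wK_0\big[\vartheta P_\tau-(1-\eta)m\big]\quad\text{on }B.\tag{3.6}
$$
Integrating (3.5) along the segment and using Lemma 3.2(i), we find
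$$f_\tau(\bar u+wv)-f_\tau(\bar u)\ge\tfrac12c_1K_0w^2m^2.$$
Adding a part $v'$ supported in $\Omega\setminus B$ increases $f_\tau$ by at least $c_2w\int\omega v'\ge c\|v'\|^2$. This uses Lemma 3.3(iii) and $\lambda^d(\{\omega<\varepsilon\})\le C\varepsilon$. Hence (QG) holds on all of $U_{\rm ad}$.

*Step 2: Choice of $\tau$.* Let $V_n$ be the set of $v$ that vanish outside $B$ and satisfy $\int v\in I_n$. Define
$$
\psi_n(\tau):=\inf_{v\in V_n}\ \operatorname*{ess\,sup}_{\{v>0\}}\nabla f_\tau(\bar u+wv).
$$
By (3.5) and Lemma 3.2(ii),
$$\tau_n=0\quad\Longrightarrow\quad\psi_n(\tau)\ge c_1wK_0m_n.\tag{3.7}$$
On the set $E$ from Lemma 3.2(iii), we have $|x|^4\le Cm_n$ for large $n$. Thus $E\subset B$ and $\kappa|x|^6=o(m_n)$ on $E$. We apply (3.6) to the indicator of $E$ and find $n_0\ge1$ such that
$$n\ge n_0,\ \tau_n=1\quad\Longrightarrow\quad\psi_n(\tau)<0.\tag{3.8}$$
For $n\ge n_0$, the function $\psi_n$ is finite and continuous, being the infimum of a bounded equicontinuous family.

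Now choose increasing integers $k_n$ with $r_k\le wm_{n+1}/2$ for all $k>k_n$, and numbers $\delta_n$ with
$$0<\delta_n<\min\{c_1wK_0m_n,\ \tfrac14L_*wm_n\,n^{-k_n}\}.\tag{3.9}$$
On the compact convex set $\{\tau\mid\tau_n=0\text{ for }n<n_0\}$, consider the continuous map
$$\tau_n\mapsto\operatorname{proj}_{[0,1]}\big(\tau_n+\psi_n(\tau)-\delta_n\big),\qquad n\ge n_0.$$
By the Schauder–Tychonoff theorem, it has a fixed point $\tau$. As in the Poincaré–Miranda theorem, (3.7) and (3.8) exclude $\tau_n\in\{0,1\}$ for $n\ge n_0$. Therefore
$$\psi_n(\tau)=\delta_n\qquad\forall n\ge n_0.$$
We fix this $\tau$ and write $f=f_\tau$.

*Step 3: Stationary points.* Let $u=\bar u+wv$ be stationary. Then $\nabla f(u)\le0$ a.e. on $\{v>0\}$, and $v$ vanishes outside $B$ by Lemma 3.3(iii). If $v\neq0$, then $v\in V_n$ for some $n\in\mathbb Z$, so that $\psi_n(\tau)\le0$. But all $\psi_n(\tau)$ are positive. This completes (ii), and (iii) follows from Proposition 2.3(i).

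*Step 4: The lower bound.* Let $(u_k)_k$ be a run with $u_0\equiv u_b$, and let $n\ge n_0$. Select $v\in V_n$ such that $u^*:=\bar u+wv$ satisfies $\nabla f(u^*)\le2\delta_n$ a.e. on $E:=\{v>0\}$. Set
$$D_k:=\|(u^*-u_k)_+\|,$$
so that $D_0=0$. By Lemma 3.3(i),
$$
\nabla f(u_k)\le\nabla f(\min\{u_k,u^*\})\le2\delta_n+L_*D_k\quad\text{a.e. on }E.\tag{3.10}
$$
On the other hand, we may move $u_{k+1}$ towards $u_k$ on any subset of $\{u_{k+1}<u_k\}$. Optimality in (1.1) therefore gives
$$\nabla f(u_k)\ge L_k\|u_{k+1}-u_k\|\quad\text{a.e. on }\{u_{k+1}<u_k\}.$$
If $D_{k+1}>D_k$, this set meets $E$ in positive measure, and (3.10) bounds the length of the step. In every case,
$$D_{k+1}\le D_k+(2\delta_n+L_*D_k)/L_a.$$
It follows that $D_k\le(2\delta_n/L_*)(1+L_*/L_a)^k$.

For $n\ge1+L_*/L_a$ and $k_{n-1}<k\le k_n$, we conclude from (3.9) that
$$\|u_k-\bar u\|\ge\|u^*-\bar u\|-D_k\ge wm_n/2\ge r_k.$$
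This proves (iv). The final assertion follows from Proposition 2.3(ii) and (iii). ∎

**Remark 3.4.** Take instead $\tau_n=1$ for all $n\ge n_0$. By (3.8), Step 4 applies with $\delta_n=0$ and $u_0=u^*$, and it gives $u_k\ge u^*$ for all $k$. Hence (1.2) and global QG do not even ensure that runs starting close to $\bar u$ converge to $\bar u$.

## 4. Level strips of smooth functions

The example relies on oscillations of $\varepsilon^{-1}\lambda^d(\{0<\bar p<\varepsilon\})$. We now show that smoothness excludes bounded oscillations of this kind. For a function $p$ on a bounded open set $U\subset\mathbb R^d$, put
$$\mu_\varepsilon:=\varepsilon^{-1}\lambda^d|_{\{0<p<\varepsilon\}}.$$
We say that $\mu_\varepsilon$ *converges near* $x_0$ if it converges against $C_c(V)$, as $\varepsilon\searrow0$, for some neighborhood $V$ of $x_0$. By a partition of unity, convergence near every point of an open set $O$ gives convergence against $C_c(O)$. A point is *flat* if $p$ and all its derivatives up to order $d$ vanish there.

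**Theorem 4.1.** *Let $d\le3$, $p\in C^d(U)$, $x_0\in U$ and $\liminf_{\varepsilon\searrow0}\mu_\varepsilon(U)<\infty$. Assume the following.*

(i) *If $x_0$ is flat, then $\limsup_{\varepsilon\searrow0}\mu_\varepsilon(V)<\infty$ for some neighborhood $V$ of $x_0$.*

(ii) *If $d=3$, $p(x_0)=0$, $\nabla p(x_0)=0$ and $D^2p(x_0)$ is positive semidefinite of rank one, then $p$ agrees with a polynomial up to $o(|x-x_0|^4)$.*

*Then $\mu_\varepsilon$ converges near $x_0$.*

Let $\Sigma:=\{p=0,\ \nabla p=0\}$, $\Gamma:=\{p=0\}\setminus\Sigma$ and $\sigma:=|\nabla p|^{-1}\mathcal H^{d-1}|_\Gamma$. Using $p$ as a local coordinate near $\Gamma$, we see that $\mu_\varepsilon\to\sigma$ on $U\setminus\Sigma$. In particular, $\sigma(U)<\infty$. It remains to treat $x_0=0\in\Sigma$.

We need three lemmas, of which the first two are stated in this setting. A *cap* with unit direction $e$ is a compact segment in $U$, parallel to $e$, such that $p$ vanishes at both end points and $A\le-\partial_e^2p\le6A$ along it, for some $A>0$.

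**Lemma 4.2.** *Let $V\subset U$ be open and let $\mathcal E$ be a finite set of directions. If every point of $V\cap\{p>0\}$ lies on a cap with direction in $\mathcal E$, then $\mu_\varepsilon\to\sigma$ on $V$.*

*Proof.* On a cap of length $\ell$, parametrized by arc length $s$, we have
$$As(\ell-s)/2\le p\le3As(\ell-s).$$
If $\hat x$ is the end point nearest to $x$, then $\partial_ep(\hat x)\neq0$ and $p(x)\ge|\partial_ep(\hat x)||x-\hat x|/12$.

Let $0\le\varphi\in C_c(V)$, and let $\varphi_{\varepsilon,e}(\hat x)$ be its supremum over the ball of radius $12\varepsilon/|\partial_ep(\hat x)|$ about $\hat x$. The projection of $\Gamma$ along $e$ has Jacobian $|\partial_ep|/|\nabla p|$. Fubini's theorem and the area formula therefore give
$$
\int\varphi\,d\mu_\varepsilon\le24\sum_{e\in\mathcal E}\int_{\{\partial_ep\ne0\}}\varphi_{\varepsilon,e}\,d\sigma.
$$
Thus $\mu_\varepsilon$ is bounded on $V$. By dominated convergence, each of its limit points is at most $24|\mathcal E|\sigma$. Such a limit does not charge $\Sigma$, and so it equals $\sigma$. ∎

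**Lemma 4.3.** *Let $T_\varepsilon x:=(\varepsilon^{\nu_i}x_i)_i$ with $\nu_i>0$ and $\sum_i\nu_i=1$. Suppose that $\varepsilon^{-1}p\circ T_\varepsilon$ converges locally uniformly to a polynomial $P$. Then $\lambda^d(\{0<P<1\})<\infty$. If $P>0$ on $\mathbb R^d\setminus\{0\}$, then $\mu_\varepsilon$ converges near $0$.*

*Proof.* Since $\det T_\varepsilon=\varepsilon$, the first claim is Fatou's lemma. For the second, note that $P\circ T_\varepsilon=\varepsilon P$ and $p=(1+o(1))P$ at the origin. Hence $\mu_\varepsilon$ converges near $0$ to a point mass of weight $\lambda^d(\{P<1\})$. ∎

**Lemma 4.4.** *Let $\gamma\in C^3([-\delta,\delta])$ with $0<c\le\gamma'''\le C$. If $|\gamma(0)|+|\gamma'(0)|+|\gamma''(0)|$ is small enough, depending on $c,C,\delta$, then*
$$
\varepsilon^{-1/2}\lambda^1(\{|\gamma|<\varepsilon\})\le C'\int_{\{\gamma<0\}}|\gamma|^{-1/2}\qquad\forall\varepsilon>0,
$$
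*where $C'$ depends only on $c$ and $C$.*

*Proof.* Let $\rho$ be the minimum of $\max\{|\gamma|^{1/3},|\gamma'|^{1/2},|\gamma''|\}$, attained at $s_0$. Both $\rho$ and $|s_0|\le(\rho+|\gamma''(0)|)/c$ are small.

By Taylor's formula, there is $M=M(c,C)$ such that $-\gamma(s_0-s)$ is positive and comparable to $s^3$ for $s>M\rho$, as long as $s_0-s\ge-\delta$. If $\rho=0$, the integral in the claim is thus infinite. Otherwise, integration over $M\rho<s<2M\rho$ bounds it below by a multiple of $\rho^{-1/2}$. It suffices to show $\lambda^1(\{|\gamma|<\varepsilon\})\lesssim(\varepsilon/\rho)^{1/2}$.

We use the sublevel set estimate: on an interval where $|\gamma^{(j)}|\ge A$, the set $\{|\gamma|<\varepsilon\}$ has measure at most $C_j(\varepsilon/A)^{1/j}$, see [Carbery, Christ and Wright 1999].

If $\varepsilon\ge\rho^3$, the case $j=3$ gives the bound $\varepsilon^{1/3}\le(\varepsilon/\rho)^{1/2}$. If $\varepsilon<\rho^3$, the sublevel set is covered by $\{|\gamma'|\ge\rho^2\}$ and $\{|\gamma''|\ge\rho\}$. These sets consist of at most three and two intervals, respectively. This gives the bound $\varepsilon/\rho^2+(\varepsilon/\rho)^{1/2}\le2(\varepsilon/\rho)^{1/2}$. ∎

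*Proof of Theorem 4.1.* We distinguish cases according to the Taylor expansion at $0\in\Sigma$.

*Case 1: The origin is flat.* By (i), $M:=\sup_{\varepsilon>0}\mu_\varepsilon(V)$ is finite. Fix a small $\beta>0$ and a ball about $0$ in $V$ on which $\|D^dp\|\le\beta$. Let
$$\rho(x):=\max_{0\le j<d}\big(\|D^jp(x)\|/\beta\big)^{1/(d-j)}.$$
Then $\rho(x)\to0$ as $x\to0$. For $x$ near $0$ with $p(x)>0$, put $\rho=\rho(x)$ and define $\pi(h):=p(x+\rho h)/(\beta\rho^d)$ on $B_1$. This function satisfies
$$\pi(0)>0,\qquad\max_{j<d}\|D^j\pi(0)\|=1,\qquad\|D^d\pi\|\le1.\tag{4.1}$$
In particular, $|\pi|<3$ and $|\nabla\pi|<3$.

Put $c_0:=10^{-3}$. If $\pi\ge c_0$ somewhere in $\bar B_{1/2}$, then $0<\pi<3$ on a ball of radius $c_0/3$. This gives
$$M\ge\mu_{3\beta\rho^d}(V)\ge\lambda^d(B_{c_0/3})/(3\beta),$$
which is false for small $\beta$. Hence $\pi<c_0$ on $\bar B_{1/2}$.

For $d\ge2$, the bound $\|D^2\pi\|\le2$ yields $\pi(\nabla\pi(0)/2)\ge|\nabla\pi(0)|^2/4$. Therefore $|\nabla\pi(0)|<2\sqrt{c_0}$. For $d\le2$, we have now contradicted (4.1). So there is no such $x$, and $\mu_\varepsilon=0$ near $0$.

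For $d=3$, we conclude that $\|D^2\pi(0)\|=1$. An eigenvalue $+1$ would give a value $\pi\ge\frac18-\frac1{48}$ in $\bar B_{1/2}$, so $-1$ is an eigenvalue. A fixed finite $\frac18$-net $\mathcal E$ of the sphere then contains some $e$ with $\partial_e^2\pi(0)\le-\frac34$. Consequently, $\frac14\le-\partial_e^2\pi\le\frac32$ on $\bar B_{1/2}$, and
$$\pi(\pm e/2)\le c_0+\sqrt{c_0}-\tfrac3{32}+\tfrac1{48}<0.$$
Thus $x$ lies on a cap with direction $e$, and Lemma 4.2 applies.

Case 1 settles $d=1$. From now on, $d\ge2$, the origin is not flat, and $H:=D^2p(0)$.

*Case 2: $e^\top He<0$ for some unit vector $e$.* Near $0$, the function $-\partial_e^2p$ is positive and nearly constant. Moreover, $p(\pm\delta e)<0$ for small $\delta$. Hence all points of $\{p>0\}$ close to $0$ lie on caps with direction $e$, and Lemma 4.2 applies.

*Case 3: $d=2$ and $H\ne0$ is positive semidefinite.* We apply Lemma 4.3 with $\nu=(\frac12,\frac12)$ and $P(x)=x^\top Hx/2$. Its first part shows that $H$ is definite, and its second part gives convergence.

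This settles $d=2$. In the remaining cases, $d=3$ and $H$ is positive semidefinite.

*Case 4: $H=0$.* Lemma 4.3 applies with $\nu_i=\frac13$ and a cubic form $P\ne0$. Since $P$ is odd,
$$\lambda^3(\{0<P<1\})=\tfrac16\int_{S^2}|P|^{-1}\,d\mathcal H^2 .$$
Choose antipodal poles at which $P\ne0$. On every meridian, the Lipschitz function $P$ has a zero away from the poles. Hence the integral diverges, and this case cannot occur.

*Case 5: $\operatorname{rank}H\ge2$.* After a rotation, the slices $p(\cdot,\cdot,x_3)$ with $|x_3|$ small are uniformly convex on a disc about $0$ and attain their minimum in it. In polar coordinates about the minimizer, we have $\partial_rp\ge cr$. The set $\{0<p<\varepsilon\}$ thus has area at most $C\varepsilon$ in each slice.

The slices have no flat points, so their measures converge by the two-dimensional result. Dominated convergence in $x_3$ finishes this case.

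It remains to consider $\operatorname{rank}H=1$. We write $p(x)=cx_1^2+R(x)+o(|x|^3)$, where $c>0$ and $R$ is a cubic form.

*Case 6: $R(0,\cdot)\not\equiv0$.* After rotating $x'$, we may assume $\partial_2^3p(0)>0$. Choose a small box $J_1\times J_2\times J_3$ about $0$ with the following properties:

- the derivative $\partial_1^2p$ lies between two positive constants;
- the function $p(\cdot,x')$ has its minimum at some $\phi(x')\in J_1$;
- $p\ge\varepsilon_0>0$ when $x_1\in\partial J_1$.

The function $\gamma(x'):=p(\phi(x'),x')$ is $C^3$, since $\phi\in C^2$ and $\nabla\gamma=(\nabla_{x'}p)(\phi,\cdot)$. As $\phi(x')=O(|x'|^2)$, we have $\gamma(x')=R(0,x')+o(|x'|^3)$. After shrinking $J_2$ and then $J_3$, Lemma 4.4 applies to every $\gamma(\cdot,x_3)$ with uniform constants.

Since $|\partial_1p|$ is comparable to $(p-\gamma)^{1/2}$, we get for $\varepsilon<\varepsilon_0$
$$
\lambda^1(\{x_1\in J_1\mid0<p(x_1,x')<\varepsilon\})\asymp(\varepsilon-\gamma)_+^{1/2}-(-\gamma)_+^{1/2}.\tag{4.2}
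$$
Where $\gamma<0$, the right-hand side divided by $\varepsilon$ increases to $|\gamma|^{-1/2}/2$ as $\varepsilon\searrow0$. Hence the assumption on the lower limit shows that
$$F(x_3):=\int_{J_2\cap\{\gamma(\cdot,x_3)<0\}}|\gamma|^{-1/2}\,dx_2$$
is integrable over $J_3$.

Where $0\le\gamma<\varepsilon$, the right-hand side of (4.2) is at most $\varepsilon^{1/2}$. By Lemma 4.4, the slice of $\{0<p<\varepsilon\}$ at height $x_3$ therefore has area at most $C\varepsilon F(x_3)$. Again, the slices have no flat points. Their measures converge for a.e. $x_3$ by the two-dimensional result, and dominated convergence applies.

*Case 7: $R(0,\cdot)\equiv0$.* By (ii), Lemma 4.3 applies with $\nu=(\frac12,\frac14,\frac14)$. Completing the square, we write its limit as
$$P(x)=c\,(x_1+Q_2(x'))^2+Q_4(x'),$$
where $Q_j$ is a form of degree $j$. It follows that
$$\int_{\mathbb R^2}\big[(1-Q_4)_+^{1/2}-(-Q_4)_+^{1/2}\big]\,dx'<\infty.$$

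If $Q_4$ took a negative value, the integrand would dominate a multiple of $|x'|^{-2}$ far out in a sector, which is impossible. So $Q_4\ge0$. If $Q_4$ vanished on a line, say on $\{x_2=0\}$, then $Q_4\le Cx_2^2|x'|^2$. The set $\{Q_4\le\frac12\}$ would then have infinite area, which is again impossible.

Thus $P>0$ away from the origin, and Lemma 4.3 gives convergence. ∎

Case 7 is the only place where a fourth-order expansion is used. Its model $x_1^2+|x'|^4$ is the profile that we perturbed in Section 3.

## 5. Stability properties without structural assumptions

We return to the general problem $(\mathcal P)$ and impose conditions on the data only.

**Assumption 5.1.** For some $\alpha\in(0,1)$, one of the following holds:

- $d=1$;
- $d=2$ and $y_d\in C^{0,\alpha}_{\rm loc}(\Omega)$;
- $d=3$, $y_d\in C^{2,\alpha}_{\rm loc}(\Omega)$ and $a\in C^3(\mathbb R)$.

**Theorem 5.2.** *Under Assumption 5.1, the following are equivalent for $\bar u\in U_{\rm ad}$.*

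(i) *QG holds at $\bar u$.*

(ii) *SMS holds at $\bar u$, and $\bar u$ is a local minimizer.*

(iii) *PŁK holds at $\bar u$, and $\bar u$ is a strict local minimizer.*

*In this case, $\bar u$ is bang-bang, and every run that has $\bar u$ as a weak\* accumulation point satisfies $\|u_k-\bar u\|\le Cq^k$ with some $q<1$.*

In each of the three cases, $\bar u$ is stationary. We write $p:=\nabla f(\bar u)$ and $\bar y:=y_{\bar u}$. Then $\bar u=u_a$ a.e. on $\{p>0\}$ and $\bar u=u_b$ a.e. on $\{p<0\}$.

### 5.1. Verification of the assumptions of Theorem 4.1

Even for smooth data, $p$ need not be $C^4$, because the jumps of $\bar u$ appear in $\Delta^2p$. The required expansion nevertheless exists at the relevant points.

**Lemma 5.3.** *Under Assumption 5.1, we have $p\in C^d(\Omega)$. Both $p$ and $-p$ satisfy condition (ii) of Theorem 4.1 at every point.*

*Proof.* For $d=1$, we use $H^2_{\rm loc}\subset C^1$. Otherwise, $\bar y\in C^{1,\alpha}_{\rm loc}$ because $\bar u$ is bounded. Interior Schauder estimates for the adjoint equation then give $p\in C^d(\Omega)$.

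Let $d=3$. We use the following special case of the results of [Calderón and Zygmund 1961]. Suppose that $-\Delta z=F$ near $0$, with $F$ bounded and
$$\Big(r^{-3}\int_{B_r}|F-Q|^2\Big)^{1/2}\le Cr^{j+\beta}$$
for a polynomial $Q$, an integer $j\ge0$, some $\beta\in(0,1)$ and all small $r$. Then $z$ agrees with a polynomial up to $O(|x|^{j+2+\beta})$.

For completeness, we recall the argument. After subtracting a polynomial and a harmonic function, we may assume that $Q=0$ and that $z$ is a Newtonian potential. From the kernel $|x-\zeta|^{-1}$, subtract its Taylor polynomial in $x$ of degree $j+2$. The term of degree $i$ is $O(|x|^i|\zeta|^{-1-i})$, and for $|\zeta|\ge2|x|$ the remainder is $O(|x|^{j+3}|\zeta|^{-j-4})$. Summation over dyadic shells, together with the Cauchy–Schwarz inequality on $B_{2|x|}$, gives the claim.

Now let $x_0=0$ be a point as in condition (ii). After a rotation, $p\ge cx_1^2-C|x|^3$. Thus $\bar u=u_a$ in $B_r$, except on a slab of width $O(r^{3/2})$. Consequently, $F=\bar u-a(\bar y)$ satisfies the above hypothesis with $j=0$ and $\beta=\min\{\alpha,\frac14\}$. So $\bar y$ is a polynomial up to $O(|x|^{2+\beta})$.

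The same holds for $y_d$, and also for $a'(\bar y)p=a'(\bar y(0))p+O(|x|^3)$. We apply the result with $j=2$ to
$$-\Delta p=\bar y-y_d-a'(\bar y)p$$
and obtain the expansion. The argument for $-p$ is identical. ∎

Condition (i) of Theorem 4.1 will come from quadratic growth.

**Lemma 5.4.** *Let QG hold, let $p\in C^d(\Omega)$, and let $x_0$ be a flat point of $p$. Suppose that $x_0$ has a neighborhood $U$ such that $\liminf_{\varepsilon\searrow0}\mu_\varepsilon(U)<\infty$ and $\bar u=u_b$ a.e. on $U\cap\{p\le0\}$. Then $\limsup_{\varepsilon\searrow0}\mu_\varepsilon(V)<\infty$ for some neighborhood $V$ of $x_0$.*

*Proof.* Let $x_0=0$ and assume the contrary. Fix a large $n$, and let
$$m(\varepsilon):=\lambda^d(B_{1/n}\cap\{0<p<\varepsilon\}).$$
There are arbitrarily small $\varepsilon_1<\varepsilon_2$ with $m(\varepsilon_1)\ge n\varepsilon_1$ and $m(\varepsilon_2)<n\varepsilon_2$. Since $m$ is nondecreasing, the number $\varepsilon:=\sup\{s\in[\varepsilon_1,\varepsilon_2]\mid m(s)\ge ns\}$ satisfies $m(\varepsilon)=n\varepsilon$.

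Flatness gives $p=o(|x|^d)$. Hence $\lambda^d(B_{1/n}\cap\{|p|<\varepsilon\})\ge2n\varepsilon$ if $\varepsilon_2$ is small enough. We therefore find sets
$$E^+\subset B_{1/n}\cap\{0<p<\varepsilon\},\qquad E^-\subset B_{1/n}\cap\{-\varepsilon<p\le0\},$$
both of measure $n\varepsilon$.

The control $u_n:=\bar u+w(\mathbf 1_{E^+}-\mathbf 1_{E^-})$ is admissible, and $t_n:=\|u_n-\bar u\|=2wn\varepsilon\le w\lambda^d(B_{1/n})$ tends to zero. The functions $h_n:=(u_n-\bar u)/t_n$ have mean zero and supports shrinking to a point, so $h_n\overset*\rightharpoonup0$. Moreover, $t_n^{-1}\langle p,h_n\rangle\le1/(2wn)$. By (2.3), $f(u_n)-f(\bar u)=o(t_n^2)$, which contradicts QG. ∎

### 5.2. Proof of Theorem 5.2

SMS makes $\bar u$ an isolated stationary point. A local minimizer with SMS is therefore strict. Thus "(ii)⇒(iii)⇒(i)" follows from Proposition 2.3(ii), as in [WW].

For "(i)⇒(ii)", we start with the blow-up from [WW, Theorem 6.11]. If SMS fails, there are $u_n=\bar u+t_nh_n\in U_{\rm ad}$ and $\xi_n\in N(u_n)$ with
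$$t_n\searrow0,\qquad\|h_n\|=1,\qquad h_n\overset*\rightharpoonup h,\qquad\|\nabla f(u_n)+\xi_n\|_\infty=o(t_n).$$
Write $-\xi_n=p+t_nz_n$. By (2.2), $z_n\to z:=f''(\bar u)h$ in $C_0(\Omega)$. In view of (2.3), we obtain a contradiction to QG once we show
$$\int_\Omega\Big(\frac p{t_n}+\frac z2\Big)h_n\,d\lambda^d\to0.\tag{5.1}$$

We prove this with the positive part $h_n^+$ in place of $h_n$. The negative part is handled in the same way, with $-p$, $-z$ and the roles of the bounds exchanged. Since $-p\in N(\bar u)$ and $\xi_n\in N(u_n)$, we have, up to null sets,
$$
h_n^+=w/t_n\ \text{ on }\{0<p<-t_nz_n\},\qquad h_n^+=0\ \text{ outside }\{0\le p\le-t_nz_n\}.\tag{5.2}
$$

*Step 1: Convergence of $\mu_\varepsilon$ on $O:=\{z<0\}$.* Let $U$ be open with compact closure in $O$. For some $c>0$ and all large $n$, we have $z_n\le-c$ on $U$. Hence $u_n=u_b$ a.e. on $U\cap\{p<ct_n\}$.

As $\|u_n-\bar u\|=t_n\to0$, this has two consequences:
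$$cw\,\mu_{ct_n}(U)\le1,\qquad\bar u=u_b\ \text{ a.e. on }U\cap\{p\le0\}.$$
By Lemmas 5.3 and 5.4, Theorem 4.1 applies at each point of $O$. Thus $\mu_\varepsilon$ converges against $C_c(O)$ to a Radon measure $\mu$. We also record that $h_n^+=0$ a.e. on $O\cap\{p=0\}$.

*Step 2: The main part of the integral.* Let $\theta_n$ be the image of $t_n^{-1}\lambda^d|_{O\cap\{p>0\}}$ under $x\mapsto(x,p(x)/t_n)$. For $\varphi\in C_c(O)$ and $s>0$,
$$\int\varphi\otimes\mathbf 1_{[0,s)}\,d\theta_n=s\int\varphi\,d\mu_{st_n}\to s\int\varphi\,d\mu.$$
Therefore $\theta_n\to\mu\otimes\lambda^1$ against $C_c(O\times[0,\infty))$.

By (5.2), the functions $h_n^+$ and $(w/t_n)\mathbf 1_{\{0<p<-t_nz\}}$ differ on $O$ only where $p>0$ and $|p/t_n+z|\le\|z_n-z\|_\infty$. The graph of $-z$ is a null set for $\mu\otimes\lambda^1$. The portmanteau theorem thus yields
$$
\int\varphi\Big(\frac p{t_n}+\frac z2\Big)h_n^+\,d\lambda^d\to w\int_O\varphi\int_0^{-z}\Big(s+\frac z2\Big)\,ds\,d\mu=0.
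$$

*Step 3: The remainder.* Given $\delta>0$, the set $\{z\le-\delta\}$ is compact in $O$, because $z\in C_0(\Omega)$. Choose $\varphi\in C_c(O;[0,1])$ equal to one on this set.

Where $(1-\varphi)h_n^+\ne0$, (5.2) gives $|z|\le\delta+o(1)$ and $0\le p/t_n\le\delta+o(1)$, uniformly. Since $\|h_n\|=1$, this part contributes at most $2\delta+o(1)$ in absolute value. As $\delta$ was arbitrary, (5.1) follows, and the equivalence is proved.

Finally, let QG hold. Suppose that $u_a+\delta\le\bar u\le u_b-\delta$ on a set $E$ of positive measure, with $\delta>0$ small. Choose functions $s_n$ with $|s_n|=\mathbf 1_E$ and $s_n\rightharpoonup0$ in $L^2(\Omega)$. Then $f(\bar u+\delta s_n)\to f(\bar u)$, while $\|\delta s_n\|$ is a positive constant. This contradicts QG, so $\bar u$ is bang-bang.

Weak* convergence of a subsequence to $\bar u$ is therefore strong, and Proposition 2.3(iii) gives the linear rate. ∎

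## References

Aragón Artacho, F. J. and M. H. Geoffroy (2014). Metric subregularity of the convex subdifferential in Banach spaces. *J. Nonlinear Convex Anal.* 15.

Arnold, V. I., S. M. Gusein-Zade and A. N. Varchenko (1988). *Singularities of Differentiable Maps, Volume II.* Birkhäuser.

Calderón, A. P. and A. Zygmund (1961). Local properties of solutions of elliptic partial differential equations. *Studia Math.* 20.

Carbery, A., M. Christ and J. Wright (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.

Casas, E. (2012). Second order analysis for bang-bang control problems of PDEs. *SIAM J. Control Optim.* 50.

Casas, E., D. Wachsmuth and G. Wachsmuth (2017). Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.* 55.

Christof, C. and G. Wachsmuth (2018). No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* 28.

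Domínguez Corella, A., N. Jork and V. M. Veliov (2022). Stability in affine optimal control problems constrained by semilinear elliptic partial differential equations. *ESAIM Control Optim. Calc. Var.* 28.

Drusvyatskiy, D. and A. D. Ioffe (2015). Quadratic growth and critical point stability of semi-algebraic functions. *Math. Program.* 153.

Fefferman, C. and D. H. Phong (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.

Wachsmuth, D. and G. Wachsmuth (2022). Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$. *J. Nonsmooth Anal. Optim.* 3.

[WW] Wachsmuth, G. and D. Walter (2025). Proximal gradient methods in Banach spaces. arXiv:2509.24685.
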